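# Tight Bounds for Summarizing Binary Segmentations of Well-Spread Categorical Databases at Inverse-Polynomial Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the conditional domain of a categorical database can be shrunk before a segmentation criterion has been chosen. With $k$ target values, the binary segmentations span a zonotope in $\mathbb R^k$ that has one generator for each conditional value. A summary is a shorter list of generators that preserves every width of this zonotope within a factor $1\pm\varepsilon$. Its generators may be sampled, merged, reweighted or invented.

Let $k$ be large, and let $\varepsilon$ be small but at least inverse-polynomial in $k$. Suppose that $n\ge Ck$ generators are drawn independently from a mixture of boundedly many "well-spread" laws of comparable weight. Such laws include independent Poisson counts with means at least one and all full-dimensional log-concave laws. We prove that, with probability 0.99, the smallest summary has size $\Theta(\min\{n,k/\varepsilon^2\})$. Thus no method beats random sampling by more than a constant factor.

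The proof settles two geometric questions in the same range of $k$ and $\varepsilon$. A zonotope that approximates the Euclidean ball needs $\Omega(k/\varepsilon^2)$ segments, so Gordon's 1985 bound in Dvoretzky's theorem for $\ell_1$ is optimal among all embeddings. An $\varepsilon$-approximation of any full-dimensional log-concave law with respect to halfspaces needs $\Omega(k/\varepsilon^2)$ points. For the ball, we also show that the inverse-polynomial range cannot be enlarged.

## 1 Introduction

Morimoto, Fukuda, Matsuzawa, Tokuyama and Yoda [MFM+98] treated the search for a good association rule as a geometric problem. Each binary segmentation of a database becomes a point, and every convex criterion attains its maximum at a vertex of the convex hull of these points. Their Probing Algorithm explores the hull with tangent hyperplanes, and their Random Algorithm generates candidate rules from a sample of the conditional values. They bounded the sample size with $\varepsilon$-nets, suggested $\varepsilon$-approximations for a stronger guarantee, and found in experiments that far smaller samples worked well.

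This raises the question of how many conditional values are needed to stand in for all of them. For fixed $k$, carefully constructed summaries are known to beat random samples as $\varepsilon\to0$. We show that this advantage disappears for a wide class of data when $k$ is large, the case that [MFM+98] identified as difficult.

### The Summary Problem

Let a relation $R$ have a target attribute with $k$ values and a conditional attribute with $n$ values. The *stamp point* $x(S)\in\mathbb R^k$ of a segment $S\subseteq R$ lists its number of records for each target value. Let $x_1,\dots,x_n$ be the stamp points of the single conditional values, called *finest tests* in [MFM+98]. We allow real coordinates, so records may carry weights.

The convex hull of the stamp points of all tests is the zonotope $\sum_i[0,x_i]$. A *hand probe* maximizes a linear function $\langle\Theta,\cdot\rangle$ over this hull. The probes in directions $\pm\Theta$ measure the width
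$$W(\Theta)=\sum_{i=1}^n|\langle\Theta,x_i\rangle| .$$
An *$\varepsilon$-summary of size $s$* is any list $a_1,\dots,a_s\in\mathbb R^k$ such that
$$(1-\varepsilon)W(\Theta)\le\sum_{i=1}^s|\langle\Theta,a_i\rangle|\le(1+\varepsilon)W(\Theta)\qquad\text{for all }\Theta .$$
We want the least possible $s$.

### A Naive Approach

We can sample $s$ finest tests and scale them by $n/s$. For the data considered here, the error is $O(1/\sqrt s)$ in a given direction and $O(\sqrt{k/s})$ in the worst direction. Hence $O(k/\varepsilon^2)$ samples suffice.

One might hope to remove the factor $\sqrt k$ by designing the summary. We could merge similar values, as in the value grouping of [Qui93], or match moments, or optimize all $sk$ coordinates. A lower bound has to exclude all of these methods at once.

### Related Work

Every zonotope has a summary of size $O(k\log k/\varepsilon^2)$ [Tal90], and Reis and Rothvoss recently removed the logarithm [RR26]. Lower bounds for sketching show that *some* specially constructed inputs need about this size [ACK+16, CKST19, LWW21]. Those arguments count distinguishable inputs. They say nothing about a given body with a short description, such as a ball.

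Approximating the ball by a zonotope with $s$ segments is the same as embedding $\ell_2^k$ almost isometrically into $\ell_1^s$. Figiel, Lindenstrauss and Milman [FLM77] showed that $s$ can be linear in $k$, and Gordon [Gor85] obtained $s=O(k/\varepsilon^2)$. The dependence on $\varepsilon$ for *random* embeddings is studied in [PVZ17].

For arbitrary embeddings, Bourgain, Lindenstrauss and Milman [BLM89] proved $s\ge c(k)\,\varepsilon^{-2(k-1)/(k+2)}$. This exponent is right for fixed $k$ [Mat96, Sie25]. Their proof estimates the mean square error over directions, which does not capture the factor $k$. We know of no earlier bound of order $k/\varepsilon^2$, even for small fixed $\varepsilon$ and $k\to\infty$.

The situation for halfspaces is similar. Random samples of size $O(k/\varepsilon^2)$ are $\varepsilon$-approximations [LLS01], and smaller ones exist for fixed $k$ [Mat95]. Beck's lower bound for spherical caps [Bec84] is again a mean square bound. The covering method of Hinrichs [Hin04] captures the dimension, but gives bounds of order $k/\varepsilon$.

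### Main Results

Fix $D\ge1$. In the first three results, $k$ is sufficiently large and $k^{-D}\le\varepsilon\le\varepsilon_0$. The constants, including $\varepsilon_0$, depend on $D$ and on the other fixed parameters.

- **Databases (Theorem 4.3).** Draw $n\ge Ck$ finest tests independently from a mixture of well-spread laws whose weights are bounded below. With probability 0.99, the smallest $\varepsilon$-summary has size $\Theta(\min\{n,k/\varepsilon^2\})$. The components may have different means and covariances, so the database may contain strong rules.

- **The ball (Theorem 4.1).** For fixed $1\le p<2$, an embedding of $\ell_2^k$ into $\ell_p^s$ with distortion $1+\varepsilon$ requires $s=\Omega(k/\varepsilon^2)$. This matches [Gor85].

- **Halfspaces (Theorem 4.4).** Every $\varepsilon$-approximation with nonnegative weights of a well-spread law, or of the uniform law on the sphere, has $\Omega(k/\varepsilon^2)$ points.

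- **The range (Theorem 4.5).** If $k\to\infty$ and $\log(1/\varepsilon)/\log k\to\infty$, then $o(k/\varepsilon^2)$ segments suffice for the ball.

The lower bounds come from probing in a Gaussian direction whose covariance is fitted to the error of the summary. A covariance matrix of Frobenius norm $\sqrt k$ costs no more than the identity, and this gains the factor $\sqrt k$ over mean square arguments. The difficulty is that the response is nonlinear in the covariance. We show that the accuracy of the summary itself forces the nonlinear part to be small.

## 2 Summaries of a Categorical Database

We write $|\cdot|$ for the Euclidean norm of a vector, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_q$ for the $L^q$ norm. The symbols $c$, $C$ and $\lesssim$ involve constants that depend only on parameters declared fixed. They never depend on the dimension, $n$, $s$ or $\varepsilon$.

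### 2.1 Criteria Preserved by a Summary

For a seminorm $F$, the quantity $F(x(S)-x(\bar S))$ is a convex criterion for the segmentation $(S;\bar S)$. For example, when the two segments have equal size, the gini gain is $|x(S)-x(\bar S)|^2$ divided by the squared number of records.

**Lemma 2.1** *A list is an $\varepsilon$-summary if and only if it preserves the optimal value of every such criterion within a factor $1\pm\varepsilon$.*

**Proof:** Write $F(z)=\max_{\Theta\in K}\langle\Theta,z\rangle$ with $K$ compact. The optimal value is $\max_{\pm}F(\sum_i\pm x_i)=\max_{\Theta\in K}W(\Theta)$, so a summary preserves it. For the converse, take $F=|\langle\Theta,\cdot\rangle|$. □

### 2.2 Populations

Fix constants $K_1,K_2,\dots$ and an integer $L$.

**Definition 2.1** A random vector $\xi\in\mathbb R^k$ is *well spread* if $\xi=\mathbb E\xi+B\eta$, where $B$ has rank at least $k-1$ and $\eta$ has the following properties. It has mean zero and identity covariance, $\mathbb E\langle\eta,e\rangle^4\le K_1$ for unit vectors $e$, and
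$$\|\eta^TS\eta-\operatorname{tr}S\|_q\le K_q\,k^{1/4}\|S\|_F\tag{1}$$
for all symmetric matrices $S$ and integers $q\ge2$. A *population* is a mixture of well-spread laws, each of weight at least $1/L$.

**Example 2.1** Suppose that $\xi$ has independent, nonconstant coordinates whose standardized moments of each order are bounded. Whittle's inequality [Whi60] gives (1) without the factor $k^{1/4}$. This covers Gaussian vectors and Poisson counts with means at least 1.

The generator in the experiments of [MFM+98] assigns both attributes of each tuple independently at random. With uniform choices and a Poisson number of tuples, at least one per cell on average, it produces finest tests of this kind.

**Example 2.2** Every log-concave law whose support has dimension at least $k-1$ is well spread, with universal constants. Its standardized version $\eta$ has Poincaré constant $O(\log k)$ [Kla23]. Hence $\|f-\mathbb Ef\|_q\le C_q\sqrt{\log k}\,\|\,|\nabla f|\,\|_q$ for smooth $f$ [Mil09]. Apply this to $f=\eta^TS\eta$. Borell's lemma, which makes all moments of a seminorm of $\eta$ comparable, gives $\|\,|S\eta|\,\|_q\le C_q\|S\|_F$ and also the fourth moment bound.

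The following upper bound is standard.

**Lemma 2.2** *Let $x_1,\dots,x_s$ be independent copies of a vector $\xi$ drawn from a population. Then*
$$\mathbb E\sup_\Theta\left|\frac{s^{-1}\sum_i|\langle\Theta,x_i\rangle|}{\mathbb E|\langle\Theta,\xi\rangle|}-1\right|\lesssim\sqrt{k/s},$$
*where directions with zero denominator are omitted.*

**Proof:** Pass to the span of the support, and change coordinates so that $\mathbb E\xi\xi^T=I$. By symmetrization and contraction [LT91], the expected largest additive error over unit $\Theta$ is at most $4\,\mathbb E|s^{-1}\sum_i\pm x_i|\le4\sqrt{k/s}$.

In each component, the fourth moment of $\langle\Theta,\xi\rangle$ is at most a constant times the square of its second moment. The same holds for the mixture, since the weights are at least $1/L$. Hölder's inequality now gives $\mathbb E|\langle\Theta,\xi\rangle|\ge c$. □

## 3 The Lower Bound

### 3.1 Preparation

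We work in $\mathbb R^d$. Let $Z$ be a standard normal variable and $g$ a standard normal vector. For a bounded measurable function $\rho:\mathbb R\to\mathbb R$, put
$$\psi(a,v)=\mathbb E\,\rho(a+\sqrt v\,Z),\qquad G(v)=\psi(0,v).$$
We call $\rho$ *admissible* if $(-1)^jG^{(j)}(v)>0$ for all $j\ge0$ and $v\ge1$. Since $\psi$ is the convolution of a bounded function with the heat kernel,
$$|\partial_v^j\psi(a,v)|\le C_jv^{-j},\qquad \partial_a^2\psi=2\partial_v\psi,\qquad \mathbb E\,\psi(a+\sqrt w\,Z,v)=\psi(a,v+w).\tag{2}$$

Define
$$\mathcal S=\{S\succeq0:\|S\|_F^2\le d\},\qquad A(u)=uu^T-I/d,\qquad y_S(u)=\langle A(u),S\rangle=u^TSu-\frac{\operatorname{tr}S}{d}.$$
Every $S\in\mathcal S$ has $\operatorname{tr}S\le d$, so $y_S\ge-1$.

**Definition 3.1** A probability measure $\nu$ on $\mathbb R^d$ is *flat*, with constants $K'_q$, if $\|y_S\|_{L^q(\nu)}\le K'_q\,d^{-1/4}$ for all $S\in\mathcal S$ and integers $q\ge2$.

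**Theorem 3.1** *Fix an admissible $\rho$, a number $D\ge1$ and constants $K'_q$. There are $c,\varepsilon_0,d_0>0$ such that the following holds for $d\ge d_0$ and $d^{-D}\le\varepsilon\le\varepsilon_0$. Let $\nu$ be flat, and let $\mu$ be a nonnegative measure supported on $s$ points. If $\Delta=\mu-\nu$ satisfies*
$$\left|\int\psi(\langle u,x\rangle,v)\,d\Delta(u)\right|\le\varepsilon\left(1+\frac{|x|^2}{d}\right)\qquad\text{for all }x\in\mathbb R^d,\ v\in[1,2],\tag{3}$$
*then $s\ge c\,d/\varepsilon^2$.*

The rest of this section proves the theorem. Fix an even integer $q\ge4D$, and write
$$\omega(y)=\min\{|y|^q,1\},\qquad \bar y=\min\{y,1\},\qquad b(a)=\partial_v\psi(a,2).$$
Both $\omega(y)$ and $(y-1)_+$ are at most $|y|^q$, and $d^{-q/4}\le\varepsilon$. Flatness therefore gives
$$\int\big[\omega(y_S)+(y_S-1)_+\big]\,d\nu\lesssim\varepsilon\qquad(S\in\mathcal S).\tag{4}$$
Taking $x=0$ in (3) shows that $\mu$ has total mass $1+O(\varepsilon)$.

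### 3.2 Probing with a Chosen Covariance

Let $m\in\mathbb R^d$, $S\in\mathcal S$ and $t\in[0,1]$. Apply (3) with
$$x=m+\sqrt t\,S^{1/2}g,\qquad v=2-t\operatorname{tr}S/d\in[1,2],$$
and average over $g$. The variable $\langle u,x\rangle$ is normal with mean $\langle u,m\rangle$ and variance $t\,u^TSu$. Also $\mathbb E|x|^2\le|m|^2+d$. By (2),
$$\left|\int\psi\big(\langle u,m\rangle,\,2+t\,y_S(u)\big)\,d\Delta(u)\right|\le\varepsilon\left(2+\frac{|m|^2}{d}\right).\tag{5}$$

We first show that $\mu$ inherits the concentration of $y_S$ from $\nu$.

**Lemma 3.1** *For every $S\in\mathcal S$, $\int\omega(y_S)\,d\mu\lesssim\varepsilon$.*

**Proof:** For $y\ge-1$, consider the $q$-th finite difference
$$J(y)=\sum_{l=0}^q(-1)^l\binom ql G\!\left(2+\frac{ly}q\right)=\left(\frac yq\right)^q\int_{[0,1]^q}G^{(q)}\!\left(2+\frac yq\sum_it_i\right)dt .$$
Since $q$ is even, $G^{(q)}>0$ on $[1,\infty)$. Thus $J(y)/y^q$ extends to a continuous positive function on $[-1,\infty)$. As $y\to\infty$, $J(y)$ tends to $G(2)-G(\infty)$, which is positive because $G$ is strictly decreasing. Hence $c\,\omega\le J\le C\omega$ on $[-1,\infty)$.

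Inequality (5) with $m=0$ and $t=l/q$ gives $|\int J(y_S)\,d\Delta|\lesssim\varepsilon$. By (4), $\int J(y_S)\,d\nu\lesssim\varepsilon$. The lemma follows. □

We can now isolate the linear part of (5), in truncated form.

**Lemma 3.2** *For every $S\in\mathcal S$ and $m\in\mathbb R^d$,*
$$\left|\int b(\langle u,m\rangle)\,\bar y_S(u)\,d\Delta(u)\right|\lesssim\varepsilon\left(1+\frac{|m|^2}d\right).$$
*In particular, $|\int\bar y_S\,d\Delta|\lesssim\varepsilon$.*

**Proof:** By Lagrange interpolation, there are constants $\gamma_0,\dots,\gamma_{q-1}$ with $\sum_l\gamma_lP(l/q)=P'(0)$ for every polynomial $P$ of degree less than $q$. We claim that, for all $a\in\mathbb R$ and $y\ge-1$,
$$\left|\sum_l\gamma_l\,\psi(a,2+ly/q)-b(a)\,\bar y\right|\lesssim\omega(y).$$
For $|y|\le1$, this is Taylor's theorem for $t\mapsto\psi(a,2+ty)$. Its derivative at $0$ is $b(a)y$, and its $q$-th derivative on $[0,1]$ is $O(|y|^q)$ by (2). For $y>1$, the left side is bounded and $\omega(y)=1$.

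Integrate the claim against $\mu$ and against $\nu$. The error terms are $O(\varepsilon)$ by Lemma 3.1 and (4), and (5) bounds the integral of the sum against $\Delta$. For the last statement, take $m=0$ and note that $b(0)=G'(2)\ne0$. □

### 3.3 Removing the Truncation

Matrices in $\mathcal S$ can have eigenvalues as large as $\sqrt d$, so a few atoms of $\mu$ may have very large $y_S$. The next lemma handles them for all $S$ simultaneously. Obtaining such a reweighting from the minimax theorem is a device from robust statistics; see [SCV18].

**Lemma 3.3** *There is a function $\theta$ from the atoms of $\mu$ to $[0,1]$ such that, for every $S\in\mathcal S$,*
$$\int\big[\theta\,(y_S-1)_++(1-\theta)\big]\,d\mu\lesssim\varepsilon .$$

**Proof:** Define
$$\Lambda(\theta,S)=\int\big[\theta\,y_S+2(1-\theta)\big]\,d\mu-\int y_S\,d\nu .$$
For fixed $S$, Lemmas 3.1 and 3.2 give
$$\min_\theta\Lambda(\theta,S)=\int\min\{y_S,2\}\,d\mu-\int y_S\,d\nu\le\int\bar y_S\,d\Delta+\mu\{y_S>1\}\le C\varepsilon .$$
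The function $\Lambda$ is affine in each argument, and the sets $[0,1]^s$ and $\mathcal S$ are compact and convex. By the minimax theorem, a single $\theta$ satisfies $\Lambda(\theta,S)\le C\varepsilon$ for all $S\in\mathcal S$.

Pointwise, we have
$$\theta y+2(1-\theta)-\bar y=\theta(y-1)_++(1-\theta)(2-\bar y)\ge\theta(y-1)_++(1-\theta).$$
For $y=y_S$, the integral of the left side against $\mu$ equals
$$\Lambda(\theta,S)+\int(y_S-1)_+\,d\nu-\int\bar y_S\,d\Delta .$$
This is at most $C\varepsilon$ by the choice of $\theta$, by (4), and by Lemma 3.2. □

Let $\mu'=\theta\mu$, which does not depend on $m$ or $S$. Define the symmetric matrix
$$M(m)=\int b(\langle u,m\rangle)\,A(u)\,d(\mu'-\nu)(u).$$

**Lemma 3.4** $\mathbb E\|M(g)\|_F^2\lesssim\varepsilon^2/d$.

**Proof:** For $y\ge-1$ we have $|\theta y-\bar y|\le\theta(y-1)_++(1-\theta)$ and $y-\bar y=(y-1)_+$. Since $b$ is bounded, Lemmas 3.2 and 3.3 and (4) give
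$$|\langle M(m),S\rangle|\lesssim\varepsilon\,(1+|m|^2/d)\qquad\text{for all }m\text{ and all }S\in\mathcal S.$$
Write $M(m)=M_+-M_-$ for the decomposition into positive and negative parts. For each nonzero part, $S=\sqrt d\,M_\pm/\|M_\pm\|_F$ lies in $\mathcal S$, and $|\langle M(m),S\rangle|=\sqrt d\,\|M_\pm\|_F$. Therefore
$$\|M(m)\|_F\lesssim\frac{\varepsilon}{\sqrt d}\left(1+\frac{|m|^2}d\right).$$
Square this and average over $m=g$. □

### 3.4 The Contribution of the Atoms

It remains to show that $s$ atoms force a mean square error of order $1/s$. This part follows the classical positive-kernel method of discrepancy theory; compare [Bec84, BLM89].

**Proof of Theorem 3.1:** Fix an integer $j\ge4D+2$, so that $d^{-j/2}\le\varepsilon^2/d$. The function $M$ is smooth with bounded derivatives. Bessel's inequality for its Hermite expansion gives
$$\mathbb E\|M(g)\|_F^2\ge\frac1{(2j)!}\,\big\|\mathbb E\nabla^{2j}M(g)\big\|^2,$$
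where tensors carry the Euclidean norm. By (2), the mean at $m=g$ of $\nabla_m^{2j}\,b(\langle u,m\rangle)$ is
$$2^j\,G^{(j+1)}(2+|u|^2)\,u^{\otimes2j}.$$
The sign of $G^{(j+1)}$ is constant on $[1,\infty)$. Put
$$\beta(u)=|G^{(j+1)}(2+|u|^2)|,\qquad\Phi(u)=\beta(u)\,u^{\otimes2j}\otimes A(u).$$
Lemma 3.4 then implies
$$\Big\|\int\Phi\,d\mu'-\int\Phi\,d\nu\Big\|^2\lesssim\varepsilon^2/d .\tag{6}$$
We estimate the two integrals using the identity
$$\langle\Phi(u),\Phi(u')\rangle=\beta(u)\beta(u')\,\langle u,u'\rangle^{2j}\left(\langle u,u'\rangle^2-\frac{|u|^2+|u'|^2-1}{d}\right).\tag{7}$$

*The measure $\nu$.* Flatness with $S=I$ bounds all moments of $|u|$. For a unit vector $e$, flatness with $S=\sqrt d\,ee^T$ bounds all moments of $\sqrt d\,\langle u,e\rangle^2$. Hence $\iint\langle u,u'\rangle^{2i}\,d\nu\,d\nu\lesssim d^{-i/2}$ for $i=j$ and $i=j+1$. Since $\beta$ is bounded, (7) gives
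$$\Big\|\int\Phi\,d\nu\Big\|^2\lesssim d^{-j/2}\le\varepsilon^2/d.\tag{8}$$

*Distinct atoms of $\mu'$.* For $z,\kappa\ge0$ we have $z^j(z-\kappa)\ge-\kappa^{j+1}$. Apply this with
$$z=\langle u,u'\rangle^2,\qquad\kappa=\frac{|u|^2+|u'|^2}d\le\frac{(2+|u|^2)(2+|u'|^2)}d .$$
By (2), $\beta(u)\lesssim(2+|u|^2)^{-j-1}$. Thus (7) is at least $-Cd^{-j-1}$ for all $u$ and $u'$.

*Single atoms of $\mu'$.* If $1/2\le|u|^2\le3/2$, then $\|\Phi(u)\|^2\ge c$. Lemma 3.1 with $S=I$ shows that $\mu$ has mass $O(\varepsilon)$ outside this shell. Lemma 3.3 shows that passing to $\mu'$ removes mass $O(\varepsilon)$. For small $\varepsilon_0$, the measure $\mu'$ therefore has mass at least $1/2$ in the shell and at most $2$ in total. By Cauchy–Schwarz, the squared weights of its atoms in the shell sum to at least $1/(4s)$.

These two estimates yield
$$\Big\|\int\Phi\,d\mu'\Big\|^2\ge\frac cs-Cd^{-j-1}.$$
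Together with (6) and (8), this gives $1/s\lesssim\varepsilon^2/d$. □

## 4 Consequences

Throughout this section $D\ge1$ is fixed, the dimension is sufficiently large, and $\varepsilon_0$ is a sufficiently small constant. We write $\sigma$ for the uniform probability measure on the unit sphere.

### 4.1 The Euclidean Ball

**Lemma 4.1** *Let $\eta\in\mathbb R^d$ have mean zero and identity covariance, and satisfy (1) with $d$ in place of $k$. Then $\mathbb E|\eta|\ge\sqrt d/2$, and the law of $\eta/\sqrt d$ is flat. So is the measure $\nu_\eta$ on the unit sphere defined by*
$$\int F\,d\nu_\eta=\frac{\mathbb E\big[\,|\eta|\,F(\eta/|\eta|)\big]}{\mathbb E|\eta|}.$$
*In particular, $\sigma=\nu_g$ is flat.*

**Proof:** Flatness of the law of $\eta/\sqrt d$ is immediate from (1). Taking $S=I$ in (1) gives $\Pr(|\eta|^2<d/2)\le C_rd^{-r/4}$ for every integer $r\ge2$. This implies the bound on $\mathbb E|\eta|$.

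For $S\in\mathcal S$, let $S_0=S-(\operatorname{tr}S/d)I$. This matrix is traceless, $\|S_0\|_F\le\sqrt d$, and
$$y_S(\eta/|\eta|)=\eta^TS_0\eta/|\eta|^2 .$$
The absolute value of this quantity is always at most $\sqrt d$. When $|\eta|^2\ge d/2$, it is at most $2|\eta^TS_0\eta|/d$. By (1) and the tail bound with $r$ large, its $L^{2q}$ norm is at most $C_qd^{-1/4}$. The density $|\eta|/\mathbb E|\eta|$ has $L^2$ norm at most 2, so Cauchy–Schwarz completes the proof. □

**Lemma 4.2** *Fix $1\le p<2$, and let $d^{-D}\le\varepsilon\le\varepsilon_0$. Let $\nu$ be a flat measure on the unit sphere, and let $\mu$ be a nonnegative measure on $s$ points of the sphere. If*
$$\left|\int|\langle u,x\rangle|^p\,d(\mu-\nu)\right|\le\varepsilon\,(1+|x|^2/d)\qquad\text{for all }x,$$
*then $s\ge c\,d/\varepsilon^2$.*

**Proof:** Take $\rho(t)=\mathbb E|t+Z|^p-|t|^p$. It lies in $[0,\mathbb E|Z|^p]$, because
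$$2|t|^p\le|t+z|^p+|t-z|^p\le2|t|^p+2|z|^p .$$
Here $G(v)$ is a positive multiple of $\int_v^{v+1}w^{p/2-1}dw$. Since $p<2$, the function $\rho$ is admissible.

For a unit vector $u$,
$$\psi(\langle u,x\rangle,v)=\mathbb E|\langle u,x+\sqrt{v+1}\,g\rangle|^p-\mathbb E|\langle u,x+\sqrt v\,g\rangle|^p .$$
The hypothesis therefore gives (3) with $7\varepsilon$ in place of $\varepsilon$, and Theorem 3.1 applies. □

**Theorem 4.1** *Fix $1\le p<2$. Let $k$ be large and $k^{-D}\le\varepsilon\le\varepsilon_0$. If $a_1,\dots,a_s\in\mathbb R^k$ satisfy*
$$(1-\varepsilon)|x|^p\le\sum_i|\langle a_i,x\rangle|^p\le(1+\varepsilon)|x|^p\qquad\text{for all }x,$$
*then $s\ge c\,k/\varepsilon^2$.*

**Proof:** Let $\kappa=\int|u_1|^p\,d\sigma\le k^{-p/2}$. For each nonzero $a_i$, give $a_i/|a_i|$ the weight $\kappa|a_i|^p$, and call the resulting measure $\mu$. Then
$$\left|\int|\langle u,x\rangle|^p\,d(\mu-\sigma)\right|\le\varepsilon\kappa|x|^p\le\varepsilon(1+|x|^2/k).$$
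Apply Lemma 4.2. □

### 4.2 Databases

We first treat the limiting hull of a population.

**Theorem 4.2** *Let $k$ be large, let $\xi\in\mathbb R^k$ be drawn from a population, and let $k^{-D}\le\varepsilon\le\varepsilon_0$. If $\sum_{i=1}^s|\langle\Theta,a_i\rangle|$ is within a factor $1\pm\varepsilon$ of $\mathbb E|\langle\Theta,\xi\rangle|$ for all $\Theta$, then $s\ge c\,k/\varepsilon^2$.*

**Proof:** We find a large space of directions on which all components look round. Start with the directions that are orthogonal to every component mean and lie in the range of every component covariance. This space has dimension at least $k-2L$, and every covariance is positive definite on it. Use the first covariance as its inner product.

A positive definite form on an $r$-dimensional Euclidean space is a multiple of the identity on some subspace of dimension $\lfloor r/2\rfloor$. To see this, pair the eigenvectors of the $i$-th largest and $i$-th smallest eigenvalues. In the plane of each pair, choose a unit vector at which the form equals a fixed median eigenvalue. These vectors are orthogonal for both the form and the inner product.

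Apply this fact to the other covariances in turn. We obtain $d\ge k/2^L$ and a linear map $P:\mathbb R^k\to\mathbb R^d$ under which component $l$ becomes $\lambda_l\eta_l$. Here $\lambda_l>0$, and $\eta_l$ has mean zero and identity covariance. Each $\eta_l$ is the image of the vector in Definition 2.1 under a matrix with orthonormal rows. It therefore satisfies (1) with $d$ in place of $k$ and larger constants.

Put $\zeta=P\xi$, and define $\nu$ on the sphere by $\int F\,d\nu=\mathbb E[|\zeta|F(\zeta/|\zeta|)]/\mathbb E|\zeta|$. This is a mixture of the measures $\nu_{\eta_l}$, so it is flat by Lemma 4.1. The same lemma gives
$$\int|\langle u,x\rangle|\,d\nu\le2|x|/\sqrt d .$$
For each nonzero $Pa_i$, let $\mu$ give $Pa_i/|Pa_i|$ the weight $|Pa_i|/\mathbb E|\zeta|$. The hypothesis with $\Theta=P^Tx$ yields
$$\left|\int|\langle u,x\rangle|\,d(\mu-\nu)\right|\le2\varepsilon|x|/\sqrt d\le\varepsilon(1+|x|^2/d).$$
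Since $\varepsilon\ge d^{-2D}$ for large $k$, Lemma 4.2 applies with $p=1$ and with $2D$ in place of $D$. □

**Theorem 4.3** *Let $k$ be large, and draw $n\ge Ck$ finest tests independently from a population. Let $0<\varepsilon\le\varepsilon_0$, and suppose that $s^*=\min\{n,k/\varepsilon^2\}$ is at most $k^D$. With probability at least 0.99, both of the following hold.*

1. *Every $\varepsilon$-summary has size at least $cs^*$.*
2. *A rescaled uniform sample of $\min\{n,\lceil Ck/\varepsilon^2\rceil\}$ finest tests, taken without replacement, is an $\varepsilon$-summary.*

**Proof:** Let $\delta=C_1\sqrt{k/n}$, with $C_1\ge1$ a large constant. By Lemma 2.2 and Markov's inequality, with probability at least 0.998 the function $W(\Theta)/n$ is within a factor $1\pm\delta$ of $\mathbb E|\langle\Theta,\xi\rangle|$ for all $\Theta$.

On this event, any $\varepsilon$-summary divided by $n$ approximates the population with error at most $\varepsilon'=2(\varepsilon+\delta)$. We have
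$$k^{-D}\le\sqrt{k/s^*}\le\varepsilon'\lesssim\sqrt{k/s^*}.$$
Also, $\varepsilon'$ is small enough for Theorem 4.2 when the present $\varepsilon_0$ is small and $C$ is large. That theorem gives the first statement.

The second statement is trivial if the sample is the whole database. Otherwise, the sample consists of at least $Ck/\varepsilon^2$ independent draws from the population. By Lemma 2.2, with probability at least 0.996 both the sample and the database approximate the population within $1\pm\varepsilon/3$. Their ratio is then within $1\pm\varepsilon$. □

### 4.3 Approximations for Halfspaces

A nonnegative weighted point set $\mu$ is an *$\varepsilon$-approximation* of a probability measure $\nu$ if $|\mu(H)-\nu(H)|\le\varepsilon$ for every halfspace $H$. Its points need not lie in the support of $\nu$.

**Theorem 4.4** *Let $k$ be large and $k^{-D}\le\varepsilon\le\varepsilon_0$. Let $\nu$ be a well-spread law in $\mathbb R^k$, or the uniform law on the sphere. Every $\varepsilon$-approximation of $\nu$ has at least $c\,k/\varepsilon^2$ points.*

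**Proof:** Surjective affine maps preserve $\varepsilon$-approximations. By Lemma 4.1, we may therefore assume that $\nu$ is flat in dimension $d\in\{k-1,k\}$.

Take $\rho(t)=e^{-t^2/2}$. Then
$$\psi(a,v)=(1+v)^{-1/2}\exp\!\big(-a^2/(2+2v)\big),$$
so $\rho$ is admissible. As a function of $a$, $\psi$ is a mixture of indicators of intervals, with total weight at most 1. For $x\ne0$, the condition that $\langle u,x\rangle$ lies in an interval defines a difference of two nested halfspaces. Hence (3) holds with $2\varepsilon$ in place of $\varepsilon$, the case $x=0$ following by continuity. Apply Theorem 3.1. □

The bound transfers to finite data. A set of $n\ge Ck/\varepsilon^2$ independent draws is an $\varepsilon$-approximation of its law with probability 0.99 [LLS01]. Any $\varepsilon$-approximation of that set is then a $2\varepsilon$-approximation of the law.

### 4.4 The Range of Accuracy

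For the ball, sampling ceases to be optimal once the accuracy is superpolynomial. The construction is the usual method of control variates.

**Theorem 4.5** *For every $\delta>0$ there is $D'$ with the following property. For all large $k$ and all $s\ge k^{D'}$, there are $a_1,\dots,a_s\in\mathbb R^k$ such that $\sum_i|\langle a_i,x\rangle|$ is within a factor $1\pm\delta\sqrt{k/s}$ of $|x|$ for all $x$.*

**Proof:** For unit $x$, put $f_x(u)=\sqrt k\,|\langle u,x\rangle|$. Let $e=(e_1,\dots,e_N)$ be an orthonormal basis in $L^2(\sigma)$ of the polynomials of degree at most $r$, where $r\ge1$. Then $k\le N\le(k+1)^r$, and $|e(u)|^2=N$ by rotation invariance. Let $h_x$ be $f_x$ minus its projection on these polynomials.

Fix $\tau\in(0,1)$. Polynomials are dense in Gaussian $L^2$, and $\sqrt k\,u_1$ converges to $Z$ in distribution and in all moments. We can therefore choose $r=r(\tau)$ so that $\|h_x\|_2\le\tau$ for large $k$. We also have
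$$\|h_x-h_{x'}\|_2\le|x-x'|,\qquad\|h_x-h_{x'}\|_\infty\le2\sqrt N|x-x'|,\qquad\|h_x\|_\infty\le2\sqrt N .$$

Let $P_s$ denote the average over $s$ independent points $u^{(1)},\dots,u^{(s)}$ drawn from $\sigma$. Consider a class of mean-zero functions containing 0, with covering numbers $\mathcal N_2$ in $L^2$ and $\mathcal N_\infty$ in $L^\infty$. Chaining with Bernstein's inequality [Tal14] gives
$$\mathbb E\sup_h|P_sh|\lesssim s^{-1/2}\int_0^\infty\sqrt{\log\mathcal N_2(t)}\,dt+s^{-1}\int_0^\infty\log\mathcal N_\infty(t)\,dt .$$
The functions $h_x$ and $e_lh_x$ have mean zero, and the sphere has $t$-nets of size $(3/t)^k$ for $t\le1$. Thus, with absolute constants,
$$\mathbb E\sup_x|P_sh_x|\lesssim\tau\sqrt{\log(3/\tau)}\sqrt{k/s}+k\sqrt N/s,\qquad \mathbb E\sup_x|P_s(e_lh_x)|\lesssim N\sqrt{k/s}.$$

Put $\Gamma=P_s(ee^T)$ and $z=\int e\,d\sigma-P_se$. Then $\mathbb E\|\Gamma-I\|_F\le N/\sqrt s$ and $\mathbb E|z|\le\sqrt{N/s}$. By Markov's inequality, we can fix a sample for which each of
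$$\|\Gamma-I\|_F,\qquad|z|,\qquad\sup_x|P_sh_x|,\qquad\sum_l\sup_x|P_s(e_lh_x)|$$
is at most five times its expectation.

Suppose that $s\ge N^6$, and set $w=1+\langle\Gamma^{-1}z,e\rangle$. For large $k$ we have $w\ge0$, and $P_s(we)=\int e\,d\sigma$. Consequently,
$$\left|P_s(wf_x)-\int f_x\,d\sigma\right|=\big|P_sh_x+\langle\Gamma^{-1}z,P_s(eh_x)\rangle\big|\lesssim\sqrt{\frac ks}\left(\tau\sqrt{\log\frac3\tau}+\frac{N^{5/2}}{\sqrt s}\right).$$
The last term in parentheses tends to zero as $k\to\infty$. The number $\kappa=\int f_x\,d\sigma$ does not depend on $x$ and is at least $1/2$. Choose $\tau$ small in terms of $\delta$, take $D'=7r$, and put $a_i=\sqrt k\,w(u^{(i)})\,u^{(i)}/(s\kappa)$. □

## 5 Concluding Remarks

For large $k$ and inverse-polynomial accuracy, we have determined up to a constant factor how many finest tests are needed to represent a database drawn from a population in the sense of Definition 2.1. A random sample attains the bound. The same method gives the optimal dependence on $\varepsilon$ in Dvoretzky's theorem for $\ell_p$, $1\le p<2$, in this range.

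The lower bounds concern summaries that serve all criteria, or all hyperplane cuts, at once. A single criterion can be served by much less. They also do not bound the sample size of the Random Algorithm of [MFM+98], which uses its sample only to propose cuts and evaluates them on the full data. Our constants are not optimized, and the results make no prediction for the small $k$ in those experiments.

Two questions remain open. The first is whether Theorem 4.3 extends to noisy databases with an unbounded number of components. The second is whether the error in Theorem 4.1 must occur on the upper side. That is, for $k\le n\le k^D$, must the largest width of a zonotope with $n$ generators exceed its mean width by a factor $1+c\sqrt{k/n}$? A constructive proof would give a segmentation that beats the average hand probe by this factor on every such database.
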